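\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\emp}{\hat{\prob}^n}
\newcommand{\eSA}{\epsilon_{\textup{SA}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\OnDA}{\textsc{OnDA}}
\newcommand{\CGen}{\textsc{C-Gen}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Performance guarantees for online data assimilation via tangent planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the finite convergence theorem of Li and
Mart\'inez for their Online Data Assimilation (\OnDA) Algorithm, which
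computes distributionally robust decisions from streaming data. We
give a short proof based on one observation: a minimum of finitely
many tangent planes of a concave cost is a Lipschitz function that
dominates the cost. Planes taken at the current iterate turn the
algorithm's stopping test into a bound over the whole Wasserstein
ball. Planes taken at fixed points compare the certificate with the
true optimal value. No duality theorem, coupling, or problem
reformulation is needed. The only imported theorem is the
concentration inequality that defines the radius of the ball. Examples
show how the almost sure part of the original statement must be read.
\end{abstract}

\section{Introduction}
A decision maker who receives samples one at a time needs both a
decision and a reliable bound on its expected cost. Distributionally
robust optimization (DRO) supplies such a bound, called a certificate,
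as a worst-case expectation over distributions close to the data. The
\OnDA{} Algorithm of Li and Mart\'inez~\cite{LM} updates decisions and
certificates as the samples arrive. Their main
result~\cite[Theorem~VII.1]{LM} states that, for a sufficiently slow
stream, the certificates are valid with high probability and
eventually nearly optimal. The present work shows that this result
follows from a few elementary estimates.

\textit{Literature Review.} The proof in~\cite{LM} passes through seven
auxiliary results of that paper and three imported theorems: measure
concentration~\cite{FG}, the convex reduction of Wasserstein
DRO~\cite[Theorem~4.4]{EK}, and the linear convergence of the Away-step
Frank-Wolfe Algorithm (AFWA)~\cite{LJ}. We know of no other proof of
the theorem, although shorter routes to the reduction exist. The
underlying strong duality has a concise proof in~\cite{ZYG}, and the
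reduction can be obtained by disintegrating a coupling and applying
Jensen's inequality, see e.g.~\cite[Proposition~1]{CFS1}. The recent
works~\cite{CFS2,WS} analyze other online DRO schemes. For the
1-Wasserstein metric, they assume a cost that is Lipschitz in the
uncertainty, in~\cite{CFS2} only at an optimal decision.

Several of our tools are borrowed. Lipschitz majorants and summable
confidence parameters are used in the consistency proof
of~\cite[Theorem~3.6]{EK}. The Frank-Wolfe gap is a standard optimality
certificate~\cite{Jaggi}. Our estimate for an AFWA step and the count
of drop steps follow~\cite{LJ}, and the count of vertices
follows~\cite{Holloway,LM}. The subgradient estimate is
classical~\cite{Shor}; as in~\cite{CFS2}, we apply it to the cost under
the current worst-case distribution. All of these arguments are given
in full below.

\textit{Statement of Contributions.} We prove the theorem from three
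short lemmas and the concentration inequality. There are three
simplifications: 1) one tangent-plane inequality replaces the convex
reduction, its lifting to a simplex, and the comparison of worst-case
distributions with the true one (Section~\ref{sec:design}); 2) one
count covers all certificate computations in a time period, in place of
two complexity theorems (Section~\ref{sec:cgen}); 3) decisions are
analyzed through the values that the algorithm computes, so neither the
convexity of the certificate nor its $\epsilon$-subdifferential is used
(Section~\ref{sec:dec}). All probabilistic claims then follow from one
event per period (Section~\ref{sec:main}). The cost need not be
Lipschitz in the uncertainty.

The asymptotic part of the theorem requires a data-dependent
termination index and radii that tend to zero. The proof in~\cite{LM}
relies on both, but its statement mentions neither. We state both, and
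show in Remark~\ref{rem:nec} that the claim is false otherwise.

\section{Preliminaries}
We write $\|\cdot\|$ for the $1$-norm, $\|\cdot\|_\infty$ for its dual,
and $\|\cdot\|_2$ for the Euclidean norm. For distributions on
$\real^m$ with finite first moment, the Wasserstein metric is defined,
as in~\cite{LM}, by
\begin{equation}\label{eq:dW}
 d_W(\Q_1,\Q_2):=\sup_{\psi}\;\E_{\Q_1}[\psi]-\E_{\Q_2}[\psi],
\end{equation}
where $\psi$ ranges over the $1$-Lipschitz functions. Recall that a
differentiable concave function on $\real^m$ has a continuous gradient
and lies below its tangent planes. In particular, its expectation under
such a distribution exists in $[-\infty,\infty)$.

\section{Problem Description}
Consider the problem
\begin{equation}\tag{P}
 J^\star:=\inf_{x\in\real^d}\E_\prob[f(x,\xi)],
\end{equation}
with a finite optimal value and an unknown distribution $\prob$ on
$\real^m$. The cost $f:\real^d\times\real^m\to\real$ is convex in $x$,
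and concave and differentiable in $\xi$, with accessible gradients.
Independent samples $\xi_1,\xi_2,\dots$ of $\prob$ arrive sequentially,
and \textit{period} $n$ is the time between the arrivals of $\xi_n$ and
$\xi_{n+1}$. Let $\emp:=\frac1n\sum_{k=1}^n\delta_{\xi_k}$, and let
$\mathbf P^n$ and $\mathbf P^\infty$ be the laws of the first $n$
samples and of the whole stream.

Fix tolerances $\epsilon_1,\epsilon_2>0$ and confidence levels
$1-\beta_n\in(0,1)$, and let $J_n$ be the certificate function defined
in the next section. In period $n$, the goal is a decision
$x_n^{\epsilon_2}$ with two properties. It should be
\textit{$\epsilon_2$-optimal}, i.e.,
$J_n(x_n^{\epsilon_2})\le\inf J_n+\epsilon_2$. It should also be
\textit{$\epsilon_1$-proper}, i.e., come with a computed value
$J_n^{\epsilon_1}(x_n^{\epsilon_2})\ge
J_n(x_n^{\epsilon_2})-\epsilon_1$ such that
\begin{equation}\label{eq:guar}
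 \mathbf P^n\big(\E_\prob[f(x_n^{\epsilon_2},\xi)]\le
 J_n^{\epsilon_1}(x_n^{\epsilon_2})+\epsilon_1\big)\ge1-\beta_n .
\end{equation}

\section{Certificate Design}\label{sec:design}
In this section, we recall the certificate of~\cite{LM} and bound it by
tangent planes. The proofs of the three lemmas and of the main theorem
are collected in the Appendix.

\begin{assumption}[Light tails]\label{as:tail}
For some $a>1$, $b:=\E_\prob[\exp(\|\xi\|^a)]$ is finite.
\end{assumption}

\begin{theorem}[Measure concentration {\cite[Theorem~2]{FG}}, in the
form of {\cite[Theorem~3.4]{EK}}]\label{thm:FG}
Let Assumption~\ref{as:tail} hold and $m\ne2$. There are $c_1\ge1$ and
$c_2>0$, depending only on $a,b,m$, such that for all $n\ge1$ and
$\rho>0$,
\[
 \mathbf P^n\big(d_W(\prob,\emp)\ge\rho\big)\le
 \begin{cases}
  c_1e^{-c_2n\rho^{\max\{2,m\}}},&\rho\le1,\\
  c_1e^{-c_2n\rho^{a}},&\rho>1.
 \end{cases}
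\]
\end{theorem}

The radius $\rho_n$, written $\epsilon(\beta_n)$ in~\cite{LM}, is the
value of $\rho$ at which this bound equals $\beta_n$. Thus the event
\begin{equation}\label{eq:Gn}
 G_n:=\{d_W(\prob,\emp)\le\rho_n\}
 \quad\text{has}\quad \mathbf P^n(G_n)\ge1-\beta_n .
\end{equation}
Any other deterministic radii $\rho_n>0$ satisfying~\eqref{eq:Gn} would
serve as well, also for $m=2$. The certificate is
\[
 J_n(x):=\sup\big\{\E_\Q[f(x,\xi)]\;\big|\;
 d_W(\Q,\emp)\le\rho_n\big\},
\]
with $\Q$ a distribution on $\real^m$. The algorithm works with shifts
$y=(y_1,\dots,y_n)$ of the samples, taken from the polytope
$\Y_n:=\{y\in\real^{mn}\mid\|y\|\le n\rho_n\}$, which has $2mn$
vertices. It evaluates the shifted cost and its Frank-Wolfe gap,
\begin{align*}
 H_n(x,y)&:=\frac1n\sum_{k=1}^nf(x,\xi_k-y_k),\\
 \eta_n(x,y)&:=\max_{s\in\Y_n}\ip{\nabla_yH_n(x,y)}{s-y}.
\end{align*}

Given $x$ and a finite nonempty set $S\subset\real^m$, let
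\[
 \psi_S(\xi):=\min_{z\in S}
 \big\{f(x,z)+\ip{\nabla_\xi f(x,z)}{\xi-z}\big\}.
\]
This function dominates $f(x,\cdot)$ and is Lipschitz with constant
$\lambda_S:=\max_{z\in S}\|\nabla_\xi f(x,z)\|_\infty$. Hence
definition~\eqref{eq:dW} gives
\begin{equation}\label{eq:key}
 J_n(x)\le\E_{\emp}[\psi_S]+\lambda_S\rho_n .
\end{equation}
Two choices of $S$ yield the two upper bounds that we need.

\begin{lemma}[Tangent-plane bounds]\label{lem:tan}
\begin{itemize}
\item[(a)] For all $x\in\real^d$ and $y\in\Y_n$,
\[
 H_n(x,y)\le J_n(x)\le H_n(x,y)+\eta_n(x,y).
\]
\item[(b)] There is a finite $\hat L$, depending only on $f$, $\prob$
and $\epsilon_1$, such that for every $n$, on $G_n$,
\[
 \inf_xJ_n(x)\le J^\star+\epsilon_1+2\hat L\rho_n .
\]
Moreover, $\hat L\le\sup_{x,z}\|\nabla_\xi f(x,z)\|_\infty$.
\end{itemize}
\end{lemma}

In words, the gap certifies a shift against every distribution in the
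ball, and $\hat L$ measures the steepness of $f$. If $f$ is Lipschitz
in $\xi$ uniformly in $x$, its Lipschitz constant can be used as
$\hat L$.

\section{Certificate Generation}\label{sec:cgen}
This section recalls how the \CGen{} Algorithm of~\cite{LM} finds a
shift with a small gap, and bounds its work. For a fixed decision $x$,
write $h:=H_n(x,\cdot)$.

\subsection{The \CGen{} Algorithm}
The algorithm keeps a point $y\in\Y_n$ and a set $I$ of vertices of
$\Y_n$, initially $0$ and $\emptyset$. Both are retained between calls,
and are padded with zeros and rescaled when a sample arrives. A
\textit{call} at $x$ repeats the following while
$\eta_n(x,y)>\epsilon_1$: add to $I$ the vertices of $\Y_n$ that
maximize $\ip{\nabla h(y)}{\cdot}$, then update $y$ by a \textit{run}
of AFWA on $\conv(I)$.

A run stores $y$ as a convex combination $\sum_{v\in I}\gamma_vv$. It
may start from a vertex or from the previous weights. Let $s$ maximize
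$\ip{\nabla h(y)}{\cdot}$ over $I$, and let $v$ minimize it over the
vertices of positive weight. The run stops if
$\ip{\nabla h(y)}{s-y}\le\epsilon_1$. Otherwise it takes a
\textit{step}: it picks the direction $u\in\{s-y,\,y-v\}$ with the
larger slope $\ip{\nabla h(y)}{u}$, and moves to a maximizer of
$h(y+\tau u)$. Here $\tau\in[0,1]$ for the first direction, and
$\tau\in[0,\gamma_v/(1-\gamma_v)]$ for the second. A step in the second
direction that reaches the right endpoint sets $\gamma_v$ to zero and
is called a \textit{drop step}. All other steps are \textit{regular}.

\subsection{Convergence Analysis}
\begin{assumption}[Local strong concavity]\label{as:conc}
For each $n$ and $x$, the function $h$ has a finite curvature constant
$C_h$ and a positive geometric strong concavity constant $\mu_h$ on the
polytopes $\conv(I)$.
\end{assumption}

This is~\cite[Assumption~V.1]{LM}, in the form in which that paper
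applies it. By the definitions of the two
constants,\footnote{Inequality~\eqref{eq:curv} defines $C_h$. Let $w$
be the least value of $\ip{\nabla h(y)}{s-v}$ over the representations
of $y$ as a convex combination of $I$. The definition of
$\mu_h$~\cite{LJ} says that
$h(y^\star)-h(y)\le\Gamma w-\mu_h\Gamma^2/2$ whenever
$y^\star\in\conv(I)$ and $\ip{\nabla h(y)}{y^\star-y}=\Gamma w>0$. The
right side is at most $w^2/(2\mu_h)$, which gives~\eqref{eq:geom}.}
\begin{align}
 h(y+\tau u)&\ge h(y)+\tau\ip{\nabla h(y)}{u}-C_h\tau^2/2,
 \label{eq:curv}\\
 \max_{\conv(I)}h-h(y)&\le\ip{\nabla h(y)}{s-v}^2/(2\mu_h).
 \label{eq:geom}
\end{align}
Here~\eqref{eq:curv} holds for $y\in\Y_n$, $u\in\Y_n-\Y_n$ and
$\tau\in[0,1]$, and~\eqref{eq:geom} holds for $y,s,v$ as in a run.

\begin{lemma}[Work of the \CGen{} Algorithm]\label{lem:work}
Under Assumption~\ref{as:conc}, every call terminates. For any
$q\ge1$ successive calls in period $n$, there are $\kappa\in(0,1)$ and
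$t>\epsilon_1$ such that they take at most
\[
 (2mn+q-1)\log_\kappa(\epsilon_1/t)
\]
steps in total. Explicitly, $\kappa=e^{-\mu_0/(32C)}$ and $t=2C$. Here
$\mu_0$ is the least $\mu_h$ among the calls, and $C$ is an upper bound
on $\mu_0$, $\epsilon_1$, the constants $C_h$, and the slopes
$\ip{\nabla h(y)}{u}$ for $y\in\Y_n$, $u\in\Y_n-\Y_n$.
\end{lemma}

\begin{remark}[Role of strong concavity]
Inequality~\eqref{eq:geom} serves only to make the dependence on
$\epsilon_1$ logarithmic. Without it, the proof bounds the regular
steps of a run by $2C^2/\epsilon_1^2$. Theorem~\ref{thm:main} then
still holds, with a $\kappa$ that depends on $\epsilon_1$.
\end{remark}

\section{Sub-optimal Decisions}\label{sec:dec}
In this section, we recall the decision updates within one period and
show that they reach an $\epsilon_2$-optimal decision.

Period $n$ starts from the last posted decision $x^{(0)}$, arbitrary
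if $n=1$, and visits $x^{(0)},\dots,x^{(\bar r)}$. Given a tolerance
$\eSA$, \CGen{} is called at $x^{(i)}$ if $i=0$ or if the current shift
has $\eta_n(x^{(i)},y)>\eSA$. Otherwise the shift is kept. Let
$y^{(i)}$ be the resulting shift, and $g^{(i)}$ a subgradient of
$H_n(\cdot,y^{(i)})$ at $x^{(i)}$. The update is
\begin{equation}\label{eq:sub}
 x^{(i+1)}=x^{(i)}-\alpha_i\,\frac{g^{(i)}}{\max\{\|g^{(i)}\|,1\}} .
\end{equation}
At the end, $x_n^{\epsilon_2}$ is the iterate with the least value
$H_n(x^{(i)},y^{(i)})$. It is posted with
$J_n^{\epsilon_1}(x_n^{\epsilon_2}):=H_n(x_n^{\epsilon_2},y)$, where
$y$ is the output of \CGen{} at that iterate. If that call was skipped,
it is made now.

The hypotheses and step sizes are those of~\cite[Lemma~VI.3]{LM}.

\begin{assumption}[Subgradients and tolerances]\label{as:sub}
The subgradients satisfy $\|g^{(i)}\|\le L$, each $J_n$ has a minimizer
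$x_n^\star$, and $\epsilon_1\le\eSA<\epsilon_2/\mu$, where
$\mu:=\max\{L,1\}$.
\end{assumption}

Let $M>0$ bound $\|x^{(0)}-x_n^\star\|_2$ in each period, and put
$\theta:=\epsilon_2/\mu-\eSA$. The step sizes are either
\begin{enumerate}
\item $\alpha_i=M/\sqrt{\bar r+1}$, with
$\bar r=\lceil M^2/\theta^2\rceil$; or
\item $\alpha_i=M/(i+1)$, with $\bar r$ the least positive integer
such that $M(3-\frac1{\bar r+1})\le2\theta\ln(\bar r+1)$.
\end{enumerate}

\begin{lemma}[Quality of the posted decision]\label{lem:dec}
Under Assumptions~\ref{as:conc} and~\ref{as:sub}, either rule gives
$J_n(x_n^{\epsilon_2})\le J_n(x_n^\star)+\epsilon_2$.
\end{lemma}

\begin{remark}[Stopping and selection rules]
We stop after $\bar r$ updates, as in the lemma invoked
by~\cite[Theorem~VII.1]{LM}. The pseudocode of~\cite{LM} instead stops
once a step is shorter than $\epsilon_2$, which under rule 1) would
happen at the first update. That lemma selects the iterate with the
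least exact certificate $J_n$. Lemma~\ref{lem:dec} covers this choice
too, since it can only lower $J_n(x_n^{\epsilon_2})$.
\end{remark}

\section{Data Assimilation via the \OnDA{} Algorithm}\label{sec:main}
The \OnDA{} Algorithm executes the procedure of
Section~\ref{sec:dec} in each period. As in~\cite{LM}, time is counted
in AFWA steps and decision updates, and a stream is \textit{slow} if
every period is long enough for the procedure to finish. For $N$
samples, the sufficient period length given in~\cite{LM} is
\[
 \varphi(1,\bar r):=2m\log_{\bar\kappa}\frac{\epsilon_1}{D}
 +\bar r\Big(\log_\kappa\frac{\epsilon_1}{t}+1\Big).
\]
Here $D:=J_N(x)-H_N(x,0)$ at the starting decision $x$, and we read the
first term as zero if $D\le\epsilon_1$. The parameters
$\kappa,\bar\kappa\in(0,1)$ and $t>\epsilon_1$ are asserted to exist.
There, as here, they may depend on $N$ and on the data.

\begin{theorem}[Finite convergence of the \OnDA{} Algorithm]
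\label{thm:main}
Let Assumptions~\ref{as:tail}, \ref{as:conc} and~\ref{as:sub} hold, and
let $\hat L$ be as in Lemma~\ref{lem:tan}.

1) For $N<\infty$, there are $\kappa,\bar\kappa,t$ such that the stream
is slow whenever each period lasts at least $\varphi(1,\bar r)$.

2) For a slow stream, the algorithm posts in each period $n$ an
$\epsilon_2$-optimal and $\epsilon_1$-proper decision.
Guarantee~\eqref{eq:guar} holds, and
\begin{equation}\label{eq:low}
 \mathbf P^n\big(J_n^{\epsilon_1}(x_n^{\epsilon_2})\le J^\star
 +\epsilon_1+\epsilon_2+2\hat L\rho_n\big)\ge1-\beta_n .
\end{equation}

3) Let the stream be slow and infinite, with $\sum_n\beta_n<\infty$ and
$\rho_n\to0$. For each $\epsilon_3>0$ there is an almost surely finite
index $n_0$ such that, with probability one,
\begin{gather}
 \E_\prob[f(x_n^{\epsilon_2},\xi)]\le
 J_n^{\epsilon_1}(x_n^{\epsilon_2})+\epsilon_1
 \quad\text{for all }n\ge n_0,\label{eq:as1}\\
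 \sup_{n\ge n_0}J_n^{\epsilon_1}(x_n^{\epsilon_2})\le
 J^\star+\epsilon_1+\epsilon_2+\epsilon_3 .\label{eq:as2}
\end{gather}
The algorithm, stopped after period $n_0$, terminates in finite time.
\end{theorem}

The proof also shows that the two events in part 2) hold jointly with
probability at least $1-\beta_n$, and that
$\mathbf P^\infty(n_0>k)\le\sum_{n\ge k}\beta_n$ for all large $k$.

\begin{remark}[Reading of the statement]\label{rem:nec}
Take $m=1$ and $f(x,\xi)=-\xi^2$, which meets all assumptions on the
cost.

\textit{The index $n_0$ cannot be deterministic.} Let $\prob$ be
standard normal, so that $\E_\prob[f]=J^\star=-1$. For every $n$, the
sample mean exceeds $\rho_n+\sqrt{1+\epsilon_1}$ with positive
probability. Every $\Q$ in the ball then has mean above
$\sqrt{1+\epsilon_1}$, so $J_n^{\epsilon_1}+\epsilon_1<-1$. Thus the
inequality in~\eqref{eq:as1} has probability less than one for each
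fixed $n$.

\textit{Summability of $\beta_n$ is not enough.} With the same $\prob$
and $\beta_n=e^{-n^2}$, we have $\rho_n\to\infty$. By the law of large
numbers, the ball eventually contains $\delta_0$ almost surely. Then
$J_n=0$ and $J_n^{\epsilon_1}\ge-\epsilon_1$, so~\eqref{eq:as2} fails
if $2\epsilon_1+\epsilon_2+\epsilon_3<1$. The choice
$\beta_n=0.95e^{1-\sqrt n}$ in the simulations of~\cite{LM} does give
$\rho_n\to0$.

\textit{In general, $\hat L$ cannot depend on $f$ alone.} For
$\prob=\delta_R$, shifting every sample by $\rho_n$ gives
$J_n\ge J^\star+2R\rho_n-\rho_n^2$. If one $\hat L$
satisfied~\eqref{eq:low} in all cases, letting the tolerances and then
$\rho_n$ tend to zero would give $\hat L\ge R$ for every $R$.
\end{remark}

\section{Conclusions}
We have derived the finite convergence of the \OnDA{} Algorithm from
the tangent-plane inequality~\eqref{eq:key}, a count of Frank-Wolfe
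steps, and the basic subgradient estimate. The same inequality shows
that the computed certificates are valid and that they are low, and
randomness enters only through the events $G_n$.

\appendix[Proofs]

\subsubsection*{Lemma~\ref{lem:tan}}
\begin{IEEEproof}
(a) Shifting the samples by $y$ changes the average of a $1$-Lipschitz
function by at most $\|y\|/n\le\rho_n$. So
$\frac1n\sum_k\delta_{\xi_k-y_k}$ lies in the ball, and
$H_n(x,y)\le J_n(x)$.

For the upper bound, take $S=\{\xi_k-y_k\}_{k=1}^n$ and put
$p_k:=\nabla_\xi f(x,\xi_k-y_k)$. Bounding $\psi_S(\xi_k)$ by the
$k$th plane in~\eqref{eq:key} gives
\[
 J_n(x)\le H_n(x,y)+\frac1n\sum_{k=1}^n\ip{p_k}{y_k}
 +\rho_n\max_k\|p_k\|_\infty .
\]
Since $\nabla_yH_n=-(p_1,\dots,p_n)/n$, the last two terms are
$-\ip{\nabla_yH_n}{y}$ and $\max_{s\in\Y_n}\ip{\nabla_yH_n}{s}$. Their
sum is $\eta_n(x,y)$.

(b) Fix $x$ with $\E_\prob[f(x,\xi)]<J^\star+\epsilon_1$. Let $S$
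increase through the initial segments of a dense sequence in
$\real^m$. The functions $\psi_S$ are integrable, and they decrease
pointwise to $f(x,\cdot)$ because the gradient is continuous. By
monotone convergence, one such $S$ has
$\E_\prob[\psi_S]\le J^\star+\epsilon_1$. Put $\hat L:=\lambda_S$. On
$G_n$ we have $\E_{\emp}[\psi_S]\le\E_\prob[\psi_S]+\hat L\rho_n$,
so~\eqref{eq:key} gives $J_n(x)\le J^\star+\epsilon_1+2\hat L\rho_n$.
\end{IEEEproof}

\subsubsection*{Lemma~\ref{lem:work}}
\begin{IEEEproof}
Consider a step of a run, with slope $\sigma:=\ip{\nabla h(y)}{u}$ and
error $\Delta:=\max_{\conv(I)}h-h(y)$. The choice of $u$ gives
$\epsilon_1<\sigma\le C$ and $\ip{\nabla h(y)}{s-v}\le2\sigma$. Hence
$\Delta\le\sigma\le C$ by concavity, and $\Delta\le2\sigma^2/\mu_0$
by~\eqref{eq:geom}.

No step decreases $h$. A regular step does at least as well as every
$\tau\in[0,1]$, since a maximizer short of the right endpoint is, by
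concavity, a maximizer over all $\tau\ge0$. By~\eqref{eq:curv} with
$\tau=\sigma/C$, it therefore lowers $\Delta$ by at least
\[
 \frac{\sigma^2}{2C}\ge
 \max\Big\{\frac{\epsilon_1^2}{2C},\;\frac{\mu_0}{4C}\Delta\Big\}.
\]
So just before the $j$th regular step,
$\epsilon_1^2/(2C)\le\Delta\le Ce^{-(j-1)\mu_0/(4C)}$. As
$C\ge\max\{\mu_0,\epsilon_1\}$, a run has at most
$K:=(8C/\mu_0)\ln(2C/\epsilon_1)\ge1$ regular steps. Each drop step
removes a positive weight, each regular step creates at most one, and
a restart does not increase their number. Thus, at any time, the drop
steps outnumber the regular steps by at most $2mn$. In particular,
every run ends.

After a run, all $s\in I$ satisfy
$\ip{\nabla h(y)}{s-y}\le\epsilon_1$. If the call continues, it must
therefore add a new vertex to $I$. Since $I$ never shrinks, $q$ calls
contain at most $2mn+q$ runs. Their steps number at most
\[
 2K(2mn+q)+2mn\le4K(2mn+q-1),
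\]
and $4K=\log_\kappa(\epsilon_1/t)$.
\end{IEEEproof}

\subsubsection*{Lemma~\ref{lem:dec}}
\begin{IEEEproof}
With sums over $0\le i\le\bar r$, both rules satisfy
\begin{equation}\label{eq:steps}
 M^2+\sum\alpha_i^2\le2\theta\sum\alpha_i .
\end{equation}
For rule 1), this reads $2M^2\le2\theta M\sqrt{\bar r+1}$. For rule 2),
use $\sum\alpha_i^2\le M^2(2-\frac1{\bar r+1})$ and
$\sum\alpha_i\ge M\ln(\bar r+1)$.

Suppose that $H_n(x^{(i)},y^{(i)})>J_n(x_n^\star)+\mu\theta$ for every
$i\le\bar r$. Since $H_n(x_n^\star,y^{(i)})\le J_n(x_n^\star)$ by
Lemma~\ref{lem:tan}(a), the subgradient inequality gives
$\ip{g^{(i)}}{x^{(i)}-x_n^\star}>\mu\theta$. Then~\eqref{eq:sub}, used
also to define $x^{(\bar r+1)}$, yields
\[
 \|x^{(i+1)}-x_n^\star\|_2^2<\|x^{(i)}-x_n^\star\|_2^2
 -2\theta\alpha_i+\alpha_i^2 .
\]
Summing over $i$ contradicts~\eqref{eq:steps}. So the selected index
$j$ has $H_n(x^{(j)},y^{(j)})\le J_n(x_n^\star)+\mu\theta$. Its gap is
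at most $\eSA$, and Lemma~\ref{lem:tan}(a) gives
$J_n(x^{(j)})\le J_n(x_n^\star)+\mu\theta+\eSA\le
J_n(x_n^\star)+\epsilon_2$.
\end{IEEEproof}

\subsubsection*{Theorem~\ref{thm:main}}
\begin{IEEEproof}
1) A period has $\bar r$ decision updates and at most $\bar r+1$ calls,
one per iterate. By Lemma~\ref{lem:work}, it needs time at most
\[
 2mn\log_\kappa(\epsilon_1/t)
 +\bar r\big(\log_\kappa(\epsilon_1/t)+1\big).
\]
Take the largest $\kappa$ and $t$ over $n\le N$. These $N$ bounds are
at most $\varphi(1,\bar r)$ once $\bar\kappa$ is close enough to $1$.
If $D\le\epsilon_1$, increase the $\kappa$ in $\varphi(1,\bar r)$
instead.

2) Write $x:=x_n^{\epsilon_2}$. This decision is $\epsilon_2$-optimal
by Lemma~\ref{lem:dec}. The output of \CGen{} has gap at most
$\epsilon_1$, so Lemma~\ref{lem:tan}(a) gives
$J_n^{\epsilon_1}(x)\le J_n(x)\le J_n^{\epsilon_1}(x)+\epsilon_1$. On
$G_n$, the ball contains $\prob$ and Lemma~\ref{lem:tan}(b) applies.
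Hence
\begin{equation}\label{eq:both}
\begin{aligned}
 \E_\prob[f(x,\xi)]&\le J_n(x)\le J_n^{\epsilon_1}(x)+\epsilon_1,\\
 J_n^{\epsilon_1}(x)&\le J_n(x)\le
 J^\star+\epsilon_1+\epsilon_2+2\hat L\rho_n .
\end{aligned}
\end{equation}
With~\eqref{eq:Gn}, this proves~\eqref{eq:guar} and~\eqref{eq:low}.

3) Let $n_0$ be the least index such that $G_n$ holds and
$2\hat L\rho_n\le\epsilon_3$ for all $n\ge n_0$. Since $\rho_n\to0$,
the union bound gives $\mathbf P^\infty(n_0>k)\le\sum_{n\ge k}\beta_n$
for all large $k$. This tends to zero, so $n_0$ is almost surely
finite. Now~\eqref{eq:both} gives~\eqref{eq:as1} and~\eqref{eq:as2},
and by part 1) the first $n_0$ periods require finitely many steps.
\end{IEEEproof}

\end{document}
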